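# Achieving Optimal Sample Complexity in Permissive Planning with Shared Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

DeJong and Bennett (1995) showed that single schema permissive planning needs only polynomially many domain problems. Here we determine how many it needs, up to a universal constant factor, as a function of all eight parameters of their model. We prove a lower bound with three terms. We prove that an algorithm with a fixed budget meets it. The algorithm improves on the original bound and on the bounds supplied by later work on infinite-armed and contextual bandits. We also treat libraries of $k\ge2$ overlapping schemata. With the adequacy constants, threshold and EBL success rate fixed, their sample complexity is $\Theta\big((k\ln(1/p_{\min})+\ln(1/\delta))/(p_{\min}\varepsilon^2)\big)$. Thus a logarithmic factor that can be avoided with one schema is unavoidable with two.

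## 1 Introduction

A permissive planner acquires schemata through explanation-based learning (EBL) and tries their plans in the world. It then adopts an adequate schema or reports that there is none. The algorithm of DeJong and Bennett (1995) gives each candidate its own batch of test problems. A problem to which that candidate does not apply is lost to all the others. We instead let the candidates share one stream of problems. The difficulty is to decide which candidate may act when several apply.

### 1.1 Schemata and Real-World Adequacy

A *domain* has a distribution over problems $x$ and a countable set of schemata. A schema $s$ *applies* to $x$ if it offers a plan for $x$. That plan succeeds in the world with probability $a(x,s)$, independently of other executions. We put $a(x,s)=0$ when $s$ does not apply.

The reward is $\alpha$ for success, $\beta$ for offering no plan and $\gamma$ for failure, where $\gamma\le\beta<\alpha$. The *adequacy* $v_s$ is the expected reward of $s$ on a random problem.

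Write $p=p_{\min}$ for the minimum schema probability of the EBL system, $\rho$ for its success rate, and $d=\lfloor1/p\rfloor$. We take the following two properties as our model of EBL.

- **(H1)** At most $d$ schemata apply to any problem.
- **(H2)** Given a problem, EBL returns an applicable schema or the symbol $\Lambda$. Each applicable schema is returned with probability at least $\rho p$.

These are what DeJong and Bennett obtain from honest EBL, conformable application (their Lemma 4), and the independence of problem difficulty.

The learner draws independent problems. As in the original algorithm, it may run EBL at most once and execute at most one plan per problem. It may use only schemata it has acquired, and it may check their preconditions on any problem.

**Definition.** Given a threshold $T_a\in(\beta,\alpha)$ and parameters $\varepsilon,\delta$, a procedure performs *single schema permissive planning* if it outputs a schema or $\Lambda$ and, in every domain, avoids both of these errors with probability at least $1-\delta$:

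- a *false positive*: it adopts a schema of adequacy below $T_a-\varepsilon$;
- a *false negative*: it outputs $\Lambda$ although some schema has adequacy at least $T_a+\varepsilon$.

Its *sample complexity* is the largest number of problems it can draw.

### 1.2 The Sample Complexity

We will show that the optimal sample complexity has order

$$
\frac{(\alpha-T_a)(T_a-\gamma)}{p\,\varepsilon^2}\ln\frac1\delta
+\frac{(\alpha-\beta)(T_a-\beta)}{\varepsilon^2}\ln\frac{\alpha-\beta}{T_a-\beta}
+\frac{\alpha-\beta}{\rho p\,(T_a-\beta)}\ln\frac1\delta .
$$

From here on we shift and rescale the rewards, rescaling $\varepsilon$ with them, so that $\alpha=1$, $\beta=0$, $\gamma=-c$ and $T_a=\tau\in(0,1)$. Put $V=(1-\tau)(\tau+c)$ and $L=\ln(1/\delta)$. Within a factor of two, the expression above becomes

$$
\Phi=\frac{dVL}{\varepsilon^2}+\frac{\tau\ln(1/\tau)}{\varepsilon^2}+\frac{L}{\rho p\tau}. \tag{1}
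$$

We assume $\delta\le1/16$ and $\varepsilon\le\tau(1-\tau)/4$. Implied constants are universal unless stated otherwise.

For fixed rewards and $\rho$, the original bound has order $d^2L^2/(\tau^2\delta\varepsilon^2)$, while $\Phi=O(dL/\varepsilon^2)$ for every $\tau$. Note also that the middle term of (1) is not multiplied by $d$. Section 5 compares (1) with more recent results.

## 2 Faster Permissive Planning Is Impossible

**Theorem 1.** Single schema permissive planning requires $\Omega(\Phi)$ problems.

The theorem follows from Lemmas 1–3, one for each term of (1). In every domain constructed in this paper, EBL succeeds with probability $\rho$ and then returns a uniformly random applicable schema. Its output therefore reveals nothing about rewards.

For two reward distributions on $\{1,-c\}$ with means $v$ and $v'$, the chi-square bound on Kullback–Leibler divergence gives

$$
\mathrm{KL}(v\,\|\,v')\le\frac{(v-v')^2}{(1-v')(v'+c)}. \tag{2}
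$$

By the chain rule, the divergence between two laws $P,Q$ of a run is the $P$-expected sum of the divergences of its executions. For any event $E$ we also have the standard inequalities

$$
P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)},\qquad
\mathrm{KL}(P\|Q)\ge P(E)\ln\frac1{Q(E)}-\ln2. \tag{3}
$$

The first is the Bretagnolle–Huber inequality and the second follows from data processing (see Lattimore and Szepesvári 2020). Let $n$ be the sample complexity of a correct procedure.

**Lemma 1.** $n\ge dVL/(24\varepsilon^2)$.

*Proof.* This is the familiar best-arm argument (Mannor and Tsitsiklis 2004). Let $d$ schemata apply to every problem. Under $P_0$ all have adequacy $\tau-2\varepsilon$. Under $P_i$, schema $i$ instead has adequacy $\tau+\varepsilon$.

The procedure must refuse under $P_0$ and adopt under $P_i$. By (3), $\mathrm{KL}(P_0\|P_i)\ge\ln(1/(4\delta))\ge L/2$. By (2), an execution of schema $i$ contributes at most $12\varepsilon^2/V$, and other executions contribute nothing. Under $P_0$ each schema is therefore executed at least $VL/(24\varepsilon^2)$ times in expectation. QED

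**Lemma 2.** $n=\Omega(\tau\ln(1/\tau)/\varepsilon^2)$.

*Proof.* If $\tau>1/64$, then $\tau\ln(1/\tau)\le1-\tau\le64V$ and Lemma 1 suffices. Otherwise divide the problems into $h=\lfloor1/(2\tau)\rfloor$ equally likely regions, each with its own schema. Under $P_0$ each schema has mean reward $h(\tau-2\varepsilon)\in[h\tau/2,1/2]$ on its region. Under $P_i$, schema $i$ instead has mean reward $h(\tau+\varepsilon)$ there. By (2),

$$
\mathrm{KL}(P_i\|P_0)\le\frac nh\cdot\frac{9h^2\varepsilon^2}{h\tau/4}=\frac{36n\varepsilon^2}{\tau}.
$$

Some schema $i$ is adopted with probability at most $1/h$ under $P_0$. It must be adopted with probability at least $15/16$ under $P_i$. Since $h\ge\max(32,\tau^{-1/2})$, (3) shows that the divergence is at least $\frac12\ln h\ge\frac14\ln(1/\tau)$. QED

**Lemma 3.** $n=\Omega(L/(\rho p\tau))$.

*Proof.* If $\rho p\tau\ge1/8$, Lemma 1 suffices because $V\ge\varepsilon^2$. Otherwise let exactly $d$ schemata apply to each problem. One schema applies with probability $\tau+\varepsilon$ and always succeeds. All others always fail. A problem yields the good schema with probability $z\le4\rho p\tau\le1/2$. Correctness requires $\delta\ge(1-z)^n\ge e^{-2zn}$. QED

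## 3 The Lower Bound Is Attainable

We acquire a finite set $S$ of candidates, select one of them in a series of rounds, and test it. As in median elimination (Even-Dar et al. 2006), each round gives up a little adequacy and the costs of the rounds decay geometrically. The kind of round depends on the threshold. Call it *high* if $2\tau+c\ge1$, which means $T_a\ge(\alpha+\gamma)/2$, and *low* otherwise.

### 3.1 Coverage

Let the *coverage* $q_s$ be the probability that $s$ applies, and let $a_s=\mathbb E\,a(x,s)$. Then

$$
v_s=(1+c)a_s-cq_s\le q_s.
$$

By (H1), $\sum_sq_s\le d$. The same holds for coverages measured on any sample. Give $s$ the weight $w_s=(q_s+\tau)/2\le1$. If $|S|\le2d/\tau$, then

$$
\sum_{s\in S}w_s\le3d/2. \tag{4}
$$

Schemata of small weight can be estimated accurately, so their error probabilities can be summed using (4) and

$$
e^{-\ell/w}\le we^{-\ell}\qquad(\ell\ge1,\ 0<w\le1). \tag{5}
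$$

Inequality (5) holds because $\ell(1/w-1)\ge\ln(1/w)$.

**Lemma 4.** Let $Z$ have mean $v$ and lie in an interval of length $B$. Suppose $\operatorname{Var}Z\le B(u+|v-\tau|)$ with $u\ge\varepsilon$. Let $|b-\tau|\le\varepsilon$, $0<\eta\le\varepsilon$ and $|v-b|\ge\eta$. The probability that the mean of $n$ independent copies of $Z$ equals $b$, or lies on the other side of $b$ from $v$, is at most $\exp(-n\eta^2/(7Bu))$.

*Proof.* Put $g=|v-b|$. Then $\operatorname{Var}Z\le B(2u+g)$, and Bernstein's inequality gives the bound $\exp(-ng^2/(B(4u+8g/3)))$. This decreases with $g$, and $g\ge\eta$. Substitute $g=\eta$ and use $\eta\le u$. QED

### 3.2 High Thresholds

For a high threshold we count failures. Suppose that $m$ is a multiple of 8 and that at most $m$ members of $S$ apply to any problem.

**Definition.** The round $\mathrm{PRUNE}(m,\eta,\ell)$ draws $\lceil28m(1+c)(1-\tau)\ell/\eta^2\rceil$ problems. On each it executes at most one schema, choosing each applicable member of $S$ with probability $1/m$. It scores $s$ by the sample mean of

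$$
Z_s=\mathbf 1\{s\text{ applies}\}-m(1+c)\,\mathbf 1\{s\text{ is executed and fails}\}.
$$

It keeps the $m/8$ highest-scoring schemata, or all of them if there are fewer.

**Lemma 5.** Suppose $\ell\ge1$ and $\sum_Sw_s\le3m/2$. Suppose $S$ contains a schema of adequacy at least $t$, where $\tau+2\eta\le t\le\tau+\varepsilon$. With probability at least $1-13e^{-\ell}$, PRUNE keeps a schema of adequacy at least $t-2\eta$.

*Proof.* Put $B=m(1+c)$. The subtracted term in $Z_s$ has mean $q_s-v_s$, so $\mathbb EZ_s=v_s$. Also $Z_s\in[1-B,1]$. The two indicators have nonnegative covariance, whence

$$
\operatorname{Var}Z_s\le q_s(1-q_s)+B(q_s-v_s)\le B(2q_s-q_s^2-v_s)\le B\big(2q_s(1-\tau)+|v_s-\tau|\big).
$$

The last step uses $2q_s\tau\le q_s^2+\tau$.

Apply Lemma 4 with $u=4w_s(1-\tau)\ge\varepsilon$ and $b=t-\eta$. A schema with $|v_s-b|\ge\eta$ scores at $b$ or on the wrong side of it with probability at most $e^{-\ell/w_s}\le w_se^{-\ell}$.

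Thus the given schema scores above $b$ except with probability $e^{-\ell}$. The expected number of schemata with $v_s<t-2\eta$ that score above $b$ is at most $\frac32me^{-\ell}$. By Markov's inequality there are fewer than $m/8$ of them, except with probability $12e^{-\ell}$. When both events hold, either the given schema is kept, or $m/8$ schemata scoring above $b$ are kept and one of these has $v_s\ge t-2\eta$. QED

For a high threshold $(1+c)(1-\tau)\le2V$, so PRUNE has the cost required by (1).

### 3.3 Low Thresholds

For a low threshold $c<1$, and $V$ can be much smaller than $(1+c)(1-\tau)$. Here we discard nothing. We keep $S$ in order of estimated merit and, on each problem, favor the earliest applicable schemata. The aim is that some good schema should have few competitors ahead of it on the problems it solves.

Fix coverage estimates $\hat q_s\in[0,1]$ and put $y_s=(1+c)a_s-c\hat q_s$. Given an ordering of $S$, let $j_s(x)$ count the schemata before $s$ that apply to $x$. For $m\ge1$ define

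$$
\pi_m(j)=\frac m{(m+j)(m+j+1)},\qquad
G_s(m)=\mathbb E\,\frac{a(x,s)}{\pi_m(j_s(x))}.
$$

The numbers $\pi_m(0),\pi_m(1),\dots$ sum to one, and

$$
1/\pi_m(j)=m+1+2j+j(j+1)/m. \tag{6}
$$

**Definition.** An ordering is *$(t,m)$-good* if some $s\in S$ has $y_s\ge t$ and $G_s(m)\le4ma_s$.

**Definition.** The round $\mathrm{RANK}(m,\eta,H)$ draws a Poisson number of problems with mean $n=16mH/\eta^2$. On each problem $x$ it executes at most one schema, choosing an applicable $s$ with probability $\pi_m(j_s(x))$. With $\lambda_s=\eta/(8m(\tau+c\hat q_s))$, it computes

$$
\hat a_s=\frac1{n\lambda_s}\sum_{x:\ s\text{ was executed and succeeded}}\ln\Big(1+\frac{\lambda_s}{\pi_m(j_s(x))}\Big),\qquad
\hat y_s=(1+c)\hat a_s-c\hat q_s.
$$

It then reorders $S$ by decreasing $\hat y_s$, breaking ties by a fixed order.

The estimator $\hat a_s$ is the logarithmic smoothing of Sakhi et al. (2024). It seldom overestimates a schema, however rarely that schema is tried. The Poisson sample size makes the scores independent, however the preconditions overlap.

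**Lemma 6.** Suppose the ordering is $(t,m)$-good, with $3\eta<t\le2\tau$. Put $\theta_s=\exp(-H/(\tau+c\hat q_s))$ and $\theta=\max_s\theta_s$. After $\mathrm{RANK}(m,\eta,H)$:

1. With probability at least $1-\sum_s\theta_s$, the first schema has $y_s\ge t-3\eta$.
2. If $m'\ge1$ and $d\theta/m'\le\xi\le1$, then with probability at least $1-\theta-5\xi/2$ the new ordering is $(t-3\eta,m')$-good.

*Proof.* The successful executions of the different schemata form independent Poisson processes. The process of $s$ has intensity $n\,\pi_m(j_s(x))\,a(x,s)$ with respect to the problem distribution. The exponential formula for Poisson processes, together with $1/(1+z)-1\le-z+z^2$ for $z\ge0$, gives

$$
\mathbb Ee^{n\lambda_s\hat a_s}=e^{n\lambda_sa_s},\qquad
\mathbb Ee^{-n\lambda_s\hat a_s}\le e^{-n\lambda_sa_s+n\lambda_s^2G_s(m)}.
$$

We have $1+c\le2$ and $e^{-n\lambda_s\eta/2}=\theta_s$. Markov's inequality therefore gives

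$$
\Pr(\hat y_s\ge y_s+\eta)\le\theta_s,\qquad
\Pr\big(\hat y_s\le y_s-(1+c)\lambda_sG_s(m)-\eta\big)\le\theta_s. \tag{7}
$$

Let $s_0$ witness that the old ordering is good. Then

$$
y_{s_0}-(1+c)\lambda_{s_0}G_{s_0}(m)\ \ge\ y_{s_0}-\frac{\eta\,(y_{s_0}+c\hat q_{s_0})}{2(\tau+c\hat q_{s_0})}\ \ge\ t-\eta.
$$

For the second inequality, the middle expression increases with $y_{s_0}$, and $t\le2\tau$. By (7), the event $E=\{\hat y_{s_0}>t-2\eta\}$ has probability at least $1-\theta_{s_0}$.

Call $s$ *poor* if $y_s<t-3\eta$, and *lucky* if it is poor and $\hat y_s>t-2\eta$. By (7), a poor schema is lucky with probability at most $\theta_s$. If $E$ holds and no schema is lucky, the first schema is not poor. This proves part 1.

For part 2, let $s'$ be the first schema in the new ordering that is not poor. It is determined by the scores of the schemata that are not poor. It is therefore independent of the set of lucky schemata.

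Let $J(x)$ count the lucky schemata that apply to $x$. For fixed $x$ this is a sum of at most $d$ independent indicators, each of mean at most $\theta$. Hence $\mathbb EJ\le d\theta$ and $\mathbb EJ(J+1)\le2d\theta+d^2\theta^2$. Put

$$
X=\mathbb E_x\Big[a(x,s')\Big(2J(x)+\frac{J(x)(J(x)+1)}{m'}\Big)\Big].
$$

By independence, $\mathbb E[X\mid s']\le5\xi m'a_{s'}$. Also $a_{s'}>0$, since $y_{s'}>0$. So $X\le2m'a_{s'}$ except with probability $5\xi/2$.

On $E$, every schema before $s'$ is poor and scores at least as high as $s_0$, so it is lucky. Thus $j_{s'}(x)\le J(x)$ in the new ordering. When both events hold, (6) gives $G_{s'}(m')\le(m'+1)a_{s'}+X\le4m'a_{s'}$. QED

Part 2 is the reason that $d$ and $\ln(1/\tau)$ appear separately in (1). It reduces $m$ at a cost that does not depend on $|S|$. The union bound over all candidates in part 1 is needed only once, when $m=1$.

### 3.4 Single Schema Planning

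**Theorem 2.** Single schema permissive planning can be performed with $O(\Phi)$ problems. Its optimal sample complexity is therefore $\Theta(\Phi)$.

We show that the following algorithm has this property. Let $R\ge1$ be the least integer with $8^R\ge d$, and set

$$
m_r=8^{R-r},\qquad\eta_r=2^{-r}\varepsilon/8,\qquad\ell_r=\ln(64\cdot16^r/\delta).
$$

Every step uses fresh problems.

**Algorithm SHARE** $(\varepsilon,\delta,\tau)$

1. *Acquire.* Run EBL on $\lceil\ln(4/\delta)/(\rho p\tau)\rceil$ problems. Let $S$ be the set of schemata produced.
2. *Screen.* Draw $\lceil8\ln(4/\delta)/\tau\rceil$ problems. Delete each schema that applies to less than a fraction $\tau/2$ of them. IF $S$ is empty, exit with $\Lambda$.
3. *Select.* IF the threshold is high:
   - FOR $r=1,\dots,R$ run $\mathrm{PRUNE}(m_{r-1},\eta_r,\ell_r)$.
   - Let SC be the remaining schema.

   ELSE:
   - Measure the coverages $\hat q_s$ on $\lceil256(\tau+c)\ln(48d/\delta)/\varepsilon^2\rceil$ problems. Order $S$ arbitrarily.
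   - Draw the Poisson sample sizes for all the rounds below. IF their sum exceeds twice its mean, exit with $\Lambda$.
   - FOR $r=1,\dots,R$ run $\mathrm{RANK}(m_{r-1},\eta_r,(\tau+c)\ell_r)$.
   - Run $\mathrm{RANK}(1,\varepsilon/8,H_*)$, where $H_*=(\tau+c)\ln(32ed/\delta)+\tau\ln(1/\tau)$.
   - Let SC be the first schema.
4. *Confirm.* Apply SC to $\lceil28V\ln(4/\delta)/\varepsilon^2\rceil$ problems. IF its mean reward exceeds $\tau-\varepsilon/2$, exit with SC. ELSE exit with $\Lambda$.

*Proof.* We first count problems. Steps 1 and 2 use $O(L/(\rho p\tau))$, and step 4 uses $O(VL/\varepsilon^2)$. For a low threshold $\tau+c\le2V$. Since $m_0\le8d$, the sample sizes (or their means) in either FOR loop sum to

$$
O\Big(\frac{dV}{\varepsilon^2}\sum_{r\ge1}8^{-r}4^r(L+r)\Big)=O(dVL/\varepsilon^2).
$$

The coverage measurement and the last RANK add $O\big((V\ln(d/\delta)+\tau\ln(1/\tau))/\varepsilon^2\big)$, and $\ln(d/\delta)\le dL$. The Poisson cutoff makes the total $O(\Phi)$ on every run.

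Next we bound the errors. The reward of SC lies in $[-c,1]$. If its mean is $v$, its variance is at most $(1-v)(v+c)\le V+(1+c)|v-\tau|$. Apply Lemma 4 with $B=1+c$, $u=V/(1+c)\ge\tau(1-\tau)$, $b=\tau-\varepsilon/2$ and $\eta=\varepsilon/2$. Except with probability $\delta/4$, step 4 rejects SC if $v<\tau-\varepsilon$ and adopts it if $v\ge\tau$. This handles false positives.

For false negatives, let $s^*$ have adequacy at least $\tau+\varepsilon$, so that $q_{s^*}\ge\tau$. By (H2), step 1 misses $s^*$ with probability at most $\delta/4$. By the Chernoff bound, step 2 deletes it with probability at most $\delta/4$. Measured coverages sum to at most $d$, so after step 2 we always have $|S|\le2d/\tau$, and (4) holds. It remains to show that if $s^*\in S$, step 3 selects a schema of adequacy at least $\tau$, except with probability $\delta/4$.

*High threshold.* The weight condition of Lemma 5 holds in the first round by (4). It holds in each later round because $|S|\le m_{r-1}$. The total loss of adequacy is $2\sum_r\eta_r\le\varepsilon/4$. The total failure probability is $13\sum_re^{-\ell_r}<\delta/4$. Since $m_R=1$, one schema remains.

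*Low threshold.* There are four possible failures, and we bound each by $\delta/16$. We analyze the rounds without the cutoff and count the cutoff last.

First, the coverages may be mismeasured. Put $\eta=\varepsilon/8$ and let $n$ be the size of the coverage sample. For $0<c<1$, Bernstein's inequality and (5) give

$$
\Pr(c|\hat q_s-q_s|>\eta)\le2\exp\Big(-\frac{n\eta^2}{4cw_s}\Big)\le\frac{2w_s\delta}{48d}.
$$

For $c=0$ the probability is zero. By (4), except with probability $\delta/16$, we have $|y_s-v_s|\le\varepsilon/8$ for all $s\in S$. Since $j_{s^*}(x)\le d-1\le m_0-1$ wherever $s^*$ applies, we have $1/\pi_{m_0}(j_{s^*}(x))\le4m_0$ there. The initial ordering is thus $(\tau+7\varepsilon/8,m_0)$-good.

Second, a round of the FOR loop may fail. In round $r$ we have $\theta\le e^{-\ell_r}$ and $d/m_r\le8^r$. Part 2 of Lemma 6 applies with $m'=m_r$ and $\xi=2^{-r}\delta/64$. The failure probabilities sum to at most $3.5\,\delta/64$. The losses sum to $3\sum_r\eta_r\le3\varepsilon/8$. So the loop ends with a $(\tau+\varepsilon/2,1)$-good ordering.

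Third, the last round may fail. Put $\hat w_s=(\hat q_s+\tau)/2$, so that $\sum_s\hat w_s\le3d/2$. Since $z\ln(2/z)\le1$ on $[0,1]$,

$$
(\tau+c\hat q_s)\ln\frac1{\hat w_s}\le\tau\ln\frac2\tau+c\hat q_s\ln\frac2{\hat q_s}\le\tau\ln\frac1\tau+\tau+c.
$$

The choice of $H_*$ therefore gives $\theta_s\le\delta\hat w_s/(32d)$. By part 1 of Lemma 6, except with probability $\delta/16$, we have $y_{\mathrm{SC}}\ge\tau+\varepsilon/8$ and hence $v_{\mathrm{SC}}\ge\tau$.

Fourth, the cutoff may occur. The total sample size is Poisson with mean $N\ge1024H_*/\varepsilon^2\ge1024\ln(32/\delta)$. It exceeds $2N$ with probability at most $e^{-N/3}\le\delta/16$. QED

The number of precondition checks and arithmetic operations is polynomial in $\Phi$. The upper bound used only $\varepsilon\le\tau(1-\tau)$, and any larger tolerance reduces to this case. If $\tau+\varepsilon>1$, output $\Lambda$. Otherwise run SHARE with threshold $\tau+\varepsilon/2$ and tolerance $\varepsilon/4$.

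## 4 A Second Schema Costs a Logarithm

DeJong and Bennett remark that tractability extends to any fixed number of schemata. We now find the rate. In this section $k\ge2$, $d\ge2$ and $\varepsilon\le\tau(1-\tau)/32$.

**Definition.** A *$k$-library* is an ordered list of at most $k$ schemata. On each problem it uses the first schema that applies, and offers no plan if none does. *$k$-schema permissive planning* is defined as in Section 1.1, with $k$-libraries in place of schemata.

### 4.1 Approximating Libraries

Two libraries *disagree* on a problem if they use different schemata, or if only one offers a plan.

**Lemma 7.** For every problem distribution $Q$ and $0<\zeta\le1$, there is a set of at most $(256d^3/\zeta^2)^k$ $k$-libraries such that every $k$-library disagrees with one of them with $Q$-probability at most $\zeta$.

*Proof.* Delete from a library all schemata of $Q$-coverage below $\zeta/(2k)$. This causes disagreement with probability at most $\zeta/2$. By (H1), at most $2dk/\zeta$ schemata escape such deletion. They have at most $(2ed/\zeta)^k$ subsets of size at most $k$.

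Fix one subset. View each ordering of it as a binary function on unordered pairs, recording which member comes first. No ordering orients a cycle cyclically, so a shattered set of pairs is a forest. The class thus has VC dimension below $k$. By Haussler (1995), a class of VC dimension at most $k$ has, under any probability measure, an $L_1$ cover of radius $\xi$ and size at most $e(k+1)(2e/\xi)^k$.

Weight each pair by the $Q$-probability that both members apply. The total weight is at most $d^2/2$, and if it is zero one ordering suffices. Two orderings can disagree on $x$ only if they differ on a pair that applies to $x$. Normalizing the weights and taking $\xi=\zeta/d^2$ therefore gives disagreement at most $\zeta/2$. Multiplying the two counts, and using $e(k+1)\le(2e)^k$ and $8e^3\le256$, gives the result. QED

### 4.2 Hidden Pairs

A schema may be better than its rivals on half of the problems and worse on the other half. Its merit then shows only when another schema, placed ahead of it, takes the bad half. We turn this into a game modeled on the hard instances of Chen et al. (2023), Ito (2024) and Chase et al. (2025). We need independent problems that the learner sees before acting, so we give a proof for that setting.

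Put $\mu=\tau-7\varepsilon$, $\Delta=16\varepsilon$, $V_0=(1-\mu)(\mu+c)$ and $\kappa=\Delta^2/V_0$. Since $V_0\ge V/2$, we have $\kappa\le512\varepsilon^2/V$.

A problem is a uniform vector $z\in\{-1,1\}^h$. There are $h$ *target* schemata, which apply to every problem. A hidden pair $(i,j)$ is drawn uniformly from $\{1,\dots,h\}^2$. Target $i$ has mean reward $\mu+\Delta z_j$ on $z$, and every other target has mean reward $\mu$.

**Lemma 8.** Let $h\ge64$ and $\kappa N\le h\ln h/220$. A learner that sees at most $N$ problems and then names at most 16 pairs includes the hidden pair with probability at most $1/4$.

*Proof.* We may assume that exactly $N$ problems are drawn. Let $P_{ij}$ be the law of the run with hidden pair $(i,j)$. Let $P_0$ be its law when all means equal $\mu$. Expectations below are under $P_0$.

For an execution with reward $Y$, put $X=\Delta(Y-\mu)/V_0$. Then $\mathbb EX=0$, $\mathbb EX^2=\kappa$ and $|X|\le1$. An execution of target $i$ multiplies the likelihood ratio of $P_{ij}$ to $P_0$ by $1+z_jX$. This factor has conditional fourth moment at most $1+11\kappa$.

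Let $n_0=\lfloor\ln h/(22\kappa)\rfloor$. Let $W_{ij}(t)$ be the product of these factors up to time $t$, using only the first $n_0$ executions of target $i$. It is a martingale of mean one. Dividing $W_{ij}(t)^4$ by $1+11\kappa$ once for each factor used gives a supermartingale, so

$$
\mathbb EW_{ij}(t)^4\le(1+11\kappa)^{n_0}\le\sqrt h. \tag{8}
$$

Let $E_i$ be the event that target $i$ is executed more than $n_0$ times. Off $E_i$, $W_{ij}(N)$ is the full likelihood ratio. Taking complements gives $P_{ij}(E_i)=\mathbb E[W_{ij}(N)\mathbf 1_{E_i}]$. With $\overline W_i=h^{-1}\sum_jW_{ij}$, the success probability is therefore at most

$$
\frac1{h^2}\,\mathbb E\!\sum_{(i,j)\text{ named}}\!W_{ij}(N)
\;+\;\frac1h\sum_iP_0(E_i)
\;+\;\Big(\frac1h\sum_i\mathbb E(\overline W_i(N)-1)^2\Big)^{1/2}. \tag{9}
$$

By Hölder's inequality and (8), the first term is at most $h^{-2}\,16^{3/4}(h^{5/2})^{1/4}=8h^{-11/8}<0.03$. The second is at most $N/(h(n_0+1))\le0.1$.

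For the third term, put $U_{it}=h^{-1}\sum_jW_{ij}(t-1)z_{tj}$, where $z_t$ is problem $t$. At time $t$ at most one $\overline W_i$ changes, and it changes by $XU_{it}$. Orthogonality of martingale increments gives

$$
\sum_i\mathbb E(\overline W_i(N)-1)^2\le\kappa\sum_t\mathbb E\max_iU_{it}^2\le\kappa\sum_t\Big(\sum_i\mathbb EU_{it}^4\Big)^{1/2}.
$$

The signs $z_{tj}$ are independent of each other and of the past. Hence

$$
\mathbb EU_{it}^4\le3h^{-4}\,\mathbb E\Big(\sum_jW_{ij}(t-1)^2\Big)^2\le3h^{-3}\sum_j\mathbb EW_{ij}(t-1)^4\le3h^{-3/2}.
$$

The square of the third term of (9) is thus at most $\sqrt3\,h^{-1/4}\ln h/220$. Since $h^{-1/4}\ln h\le4/e$, that term is below $0.11$. The three terms sum to less than $1/4$. QED

### 4.3 Multiple Schema Planning

**Theorem 3.** $k$-schema permissive planning requires

$$
\Omega\Big(\frac{Vd\,(k\ln d+L)}{\varepsilon^2}\Big)
$$

problems, and it can be performed with

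$$
O\Big(\frac{(1+c)^2d\,(k\ln d+L)}{\varepsilon^2}+\frac{(1+c)(k+L)}{\rho p\,\varepsilon}\Big)
$$

problems. For fixed $\tau$, $c$ and $\rho$, its optimal sample complexity is $\Theta(d(k\ln d+L)/\varepsilon^2)$.

*Proof.* We begin with the upper bound. Put $\zeta=\varepsilon/(2(1+c))$. Acquire a set $S$ by running EBL on $\lceil(k\ln2+\ln(2/\delta))/(\rho p\zeta)\rceil$ problems.

Suppose some library has adequacy at least $\tau+\varepsilon$. Consider a subset of its schemata that together apply with probability at least $\zeta$. By (H2), the whole subset is missed with probability at most $2^{-k}\delta/2$. So, except with probability $\delta/2$, the missed schemata together apply with probability below $\zeta$. Deleting them leaves a library over $S$ of adequacy at least $\tau+\varepsilon/2$.

Next draw $n$ problems. On each, execute at most one schema, choosing each applicable member of $S$ with probability $1/d$. For a library $f$ over $S$, let $Z_f$ be $d$ times the reward if the executed schema is the one $f$ would use, and zero otherwise. Its mean is the adequacy of $f$. Moreover $|Z_f|\le U:=d(1+c)$ and $\mathbb EZ_f^2\le\sigma^2:=d(1+c)^2$.

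We use the following maximal inequality (Chernozhukov et al. 2014, Corollary 5.1, combined with Bousquet 2002). Suppose a finite class of functions is bounded by $U$ and has second moments at most $\sigma^2\le U^2$. Suppose that for every probability measure and every $0<\eta\le1$ it has an $L_2$ cover of radius $\eta U$ and size at most $(A/\eta)^\nu$, where $A\ge e$ and $\nu\ge1$. Then, with probability at least $1-\delta/2$, all sample means are within

$$
O\big(\sigma\sqrt{\Gamma/n}+U\Gamma/n\big),\qquad\Gamma=\nu\ln(AU/\sigma)+\ln(2/\delta),
$$

of their expectations.

Now $|Z_f-Z_{f'}|$ is at most $U$, and it vanishes where $f$ and $f'$ agree. Lemma 7, applied to $S$ with radius $\eta^2$, lets us take $A=4d$ and $\nu=4k$. Thus $n=O((1+c)^2d(k\ln d+L)/\varepsilon^2)$ makes all estimates accurate to $\varepsilon/2$. Adopt the library with the highest estimate if that estimate is at least $\tau$, and otherwise output $\Lambda$. With probability at least $1-\delta$ this avoids both errors.

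We turn to the lower bound. Let $n$ be the sample complexity of a correct procedure. In the domains of Lemma 1 a nonempty library acts as its first schema, so $n=\Omega(dVL/\varepsilon^2)$. It remains to obtain the term in $k$.

Suppose first that $d\ge128$. Put $h=\lfloor d/2\rfloor$. Form $m=\lfloor k/2\rfloor$ equally likely regions, each holding an independent hidden pair game with its own schemata. In each region add $h$ *mask* schemata. Mask $j$ applies when $z_j=-1$ and has mean reward $\mu$. Listing mask $j$ before target $i$, for the hidden pair of each region, gives a $k$-library of adequacy $\mu+\Delta/2=\tau+\varepsilon$.

For a library $f$ and a region, define $g(i,j)=\mathbb E_z[z_j\mathbf 1\{f\text{ uses target }i\}]\le1/2$. By Bessel's inequality, $\sum_jg(i,j)^2\le\Pr(f\text{ uses target }i)$. So at most 16 pairs have $g(i,j)\ge1/4$, and we say that $f$ names these pairs.

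The mean reward of $f$ in the region is at most $\mu+\Delta g(i,j)$, where $(i,j)$ is the hidden pair. To reach adequacy $\tau-\varepsilon=\mu+3\Delta/8$, a library must therefore name the hidden pair in at least half of the regions. Hence in some region the procedure names it with probability at least $15/32$.

That region receives more than $N=\lfloor8n/m\rfloor$ problems with probability at most $1/8$. A player of the hidden pair game can simulate EBL, the masks and the other regions, and give up if more than $N$ problems are needed. This player succeeds with probability at least $15/32-1/8>1/4$. By Lemma 8, $8\kappa n/m>h\ln h/220$, so $n=\Omega(Vdk\ln d/\varepsilon^2)$.

Finally suppose $2\le d<128$. Form $k$ equally likely regions. Give each two schemata that apply throughout it, with mean rewards $\mu\pm\Delta/2$ in an independent random order. The best library has adequacy $\tau+\varepsilon$. Adequacy $\tau-\varepsilon$ requires the better schema in at least $7/8$ of the regions. So for some region, and some fixing of the others, the procedure picks the better schema with probability at least $\frac{15}{16}\cdot\frac78>\frac34$.

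The laws of the run under the two orders in that region are then at total variation distance above $1/2$. By Pinsker's inequality their divergence is at least $1/2$. By (2) it is at most $512n\varepsilon^2/(kV)$. Thus $n=\Omega(Vk/\varepsilon^2)$, which suffices for bounded $d$. QED

## 5 Conclusions

Much bandit research since 1995 bears on permissive planning. The table shows what the closest results give when applied to the single schema problem, with $c$ and $\rho$ fixed. The three middle rows are applied to the $O(d/\tau)$ candidates left after screening.

| Method | Order of problems used |
|---|---|
| DeJong and Bennett (1995) | $d^2L^2/(\tau^2\delta\varepsilon^2)$ |
| Infinite-armed exploration (Gong and Sellke 2023) | $dL\ln(2d/\tau)/(\tau\varepsilon^2)$, in expectation |
| Median elimination (Even-Dar et al. 2006) | $dL/(\tau\varepsilon^2)$ |
| Contextual bandits (Agarwal et al. 2014) | $d\ln(d/(\tau\delta))/\varepsilon^2$ |
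| Bandits with expert advice (Kale 2014) | $d\ln(2/\tau)/\varepsilon^2$, for constant $\delta$ |
| **Theorems 1 and 2** | $\big(dVL+\tau\ln(1/\tau)\big)/\varepsilon^2$ |

The gain goes beyond accounting for variance. Take $c=0$ and constant $\delta$, and credit each earlier bound with an extra variance factor $\tau$. When $d$ is about $\ln(1/\tau)$, each still exceeds (1) by a factor of order at least $d$. The sharper contextual bounds of Erez et al. (2026) require sparse rewards, whereas here every applicable schema may succeed.

Schemata resemble the sleeping experts of Kleinberg et al. (2010), who also compare against ordered lists. Pasteris et al. (2024) treat bandits with abstention. Their guarantee for a library of specialists assumes disjoint preconditions and depends on the size of the pool. Theorem 3 allows overlap and has no dependence on pool size.

Our proofs borrow the geometric schedule of median elimination, logarithmic smoothing, and known forms of hard instance. The central new step is Lemma 6, in which an ordering takes the place of elimination.

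The single schema problem is now settled up to a universal constant, which we have not tried to make small. For $k\ge2$ our bounds match in $k$, $p_{\min}$, $\varepsilon$ and $\delta$, but we have not determined the exact dependence on $\tau$, $c$ and $\rho$. The library algorithm also enumerates lists, so its running time is polynomial only for fixed $k$.
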